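# The Price of a Moving Conditioner on Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers multiply the gradient by a time-varying conditioner. Wang, Meng, Chen and Liu (2021) proved a max-margin bias on homogeneous networks when the conditioner converges with finite total variation, and their margin bound deteriorates with that variation. We ask how much margin can be lost if the conditioner keeps moving and only its condition number $\kappa$ is bounded. On semialgebraic networks, including ReLU networks, we prove that late in training the margin can fall by at most a factor $\kappa^{C}$, where $C$ depends only on the architecture and the sample size. Movement nevertheless has a price. On two-layer diagonal networks with features in $[-1,1]$ and maximum margin $\gamma^*$, every convergent conditioner attains margin $\gamma^*/\kappa$, whereas the exact worst-case limiting margin of a moving one is $\max\{0,(\kappa+1)\gamma^*-(\kappa-1)\}/(2\kappa)$. Thus alternating between two conditioners that each cost at most 1% can cost an arbitrarily large factor. Finally, we determine exactly how fast the conditioner must approach the identity to guarantee convergence in direction. Finite total variation is not enough.

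## 1. Introduction

A network that fits its training set can usually do so in many ways, and the optimizer chooses among them. For gradient flow on homogeneous networks this choice is well understood. Once the data are separated, a smoothed normalized margin increases, and the direction of the parameters converges to a KKT point of the max-margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020).

Wang et al. (2021) extended this theory to AdaGrad and RMSProp through the *adaptive gradient flow* $\dot v\in-\beta(t)\odot\partial\mathcal L(v)$. They require that $\beta(t)\to\mathbf 1$ and that $\mathrm d\log\beta/\mathrm dt$ be integrable. Their surrogate margin may decrease, and they bound the decrease by the variation of $\log\beta$. This bound says nothing about a conditioner that fluctuates by 1% forever.

We ask whether such fluctuations do any harm. *Does the margin pay for the movement of the conditioner, or only for its condition number?*

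**Our main result** is summarized in Theorem 1.

**Theorem 1 (Informal).** *Let the conditioner vary arbitrarily between $I$ and $\kappa I$.*

1. *On a semialgebraic homogeneous network, late in training, the margin falls by at most a factor $\kappa^C$. The exponent depends only on the architecture and the sample size.*
2. *On a two-layer diagonal network with $n$ weights and $n$ samples, it can fall by nearly $\kappa^{n-1}$, infinitely often.*
3. *On two-layer diagonal networks with features in $[-1,1]$, the worst-case limiting margin is exactly*
$$\Gamma(\kappa,\gamma^*)=\frac{\max\{0,\ (\kappa+1)\gamma^*-(\kappa-1)\}}{2\kappa},$$
*while convergent conditioners guarantee $\gamma^*/\kappa$.*
4. *A non-increasing bound $1+\varepsilon(t)$ in place of $\kappa$ guarantees convergence in direction if and only if $\int^\infty\varepsilon(t)\,\mathrm dt/(t\log t)<\infty$.*

There are three **technical contributions**. (1) We bound the set of *margin values* at which a decrease is possible. This set is small on a logarithmic scale, uniformly in the data, and it does not depend on how the conditioner moves. (2) We construct a ratchet. Small changes of the conditioner move the loss from one sample to another, and the conditioner then amplifies the updates that shrink useful features. (3) We combine a Łojasiewicz inequality for nearly active constraints with a dyadic summation to reach the exact threshold in part 4.

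## 2. Related Work

**Implicit Regularization of First-order Methods.** Soudry et al. (2018) identified the max-margin bias of gradient descent on linear predictors. Beyond the works above, Tsilivis et al. (2025) treated steepest descent for a fixed norm on homogeneous networks. Schechtman and Schreuder (2025) obtained KKT limit points for nonsmooth SGD, assuming that the margin stays bounded away from zero. On two-layer diagonal networks, gradient flow attains the globally optimal $\ell_1$ margin (Chizat & Bach, 2020; Moroshko et al., 2020).

**Implicit Regularization of Adaptive Algorithms.** AdaGrad's conditioner converges, and its limit determines the margin that is maximized (Gunasekar et al., 2018; Qian & Qian, 2019; Wang et al., 2021). Without its stability constant, Adam has an $\ell_\infty$ bias under decaying step sizes (Zhang et al., 2024; Gronich & Vardi, 2026a). For larger step sizes on deep networks, Gronich and Vardi (2026b) obtain a weighted $\ell_2$ bias by showing that the rescaled conditioner converges. Their two papers assume a positive lower bound on the margin. All these analyses reduce the algorithm to a fixed limiting geometry. We know of no margin bound on deep networks for a bounded conditioner that has none.

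**Tools from Other Areas.** Uniform bounds on near-critical values go back to Yomdin (1983), and we obtain ours along a curve of witnesses, as in D'Acunto and Kurdyka (2021). Small sets of critical values control perturbed subgradient methods in Benaïm et al. (2005) and Bolte et al. (2024). Huang and Takáč (2001) prove convergence of perturbed analytic gradient flows under a power-law decay condition. Our ratchet is akin to the reversal of competition by a switching environment (Benaïm & Lobry, 2016).

## 3. Preliminaries

Let $\{(x_i,y_i)\}_{i=1}^N$ be a training set with $y_i\in\{\pm1\}$, and let $\Phi(v,x)$ be a network with parameters $v\in\mathbb R^p$. Put $q_i(v)=y_i\Phi(v,x_i)$ and $\mathcal L=\sum_i\ell(q_i)$, where $\ell(x)=e^{-x}$ or $\ell(x)=\log(1+e^{-x})$. We write $\partial$ for the Clarke subdifferential in $v$.

### 3.1. Continuous Flow with a Bounded Conditioner

**Definition 1.** A locally absolutely continuous curve $v:[0,\infty)\to\mathbb R^p$ is a *$\kappa$-conditioned flow* if, for almost every $t$,
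$$\dot v=B(t)\sum_i|\ell'(q_i(v))|\,\xi_i,\qquad \xi_i\in\partial q_i(v),$$
where $B(t)$ is measurable and symmetric with $I\preceq B(t)\preceq\kappa I$. The flow is *diagonal* if $B(t)=\operatorname{diag}\beta(t)$.

This includes $\dot v\in-B\,\partial\mathcal L(v)$, and $B$ may depend on the trajectory in any way. Multiplying $B$ by a scalar function bounded away from $0$ and $\infty$ only changes the time variable. We use this to normalize conditioners.

**Assumption 1.**

I. (Regularity) $\Phi$ is semialgebraic in $(v,x)$ and locally Lipschitz in $v$.

II. (Homogeneity) For some $L>0$, $\Phi(cv,x)=c^L\Phi(v,x)$ for all $c>0$.

III. (Separability) $\mathcal L(v(t_0))<\ell(0)$ at some time $t_0$.

Conditions I and II hold for bias-free networks built from linear, convolutional, ReLU and max-pooling layers.

### 3.2. Margins and KKT Points

Put $\rho=\|v\|$, $u=v/\rho$, $q_{\min}=\min_iq_i$ and $\varphi=\ell^{-1}(\mathcal L)$. The *margin* and the *smoothed margin* of Lyu and Li are
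$$\gamma=q_{\min}(v)/\rho^L=q_{\min}(u),\qquad \tilde\gamma=\varphi/\rho^L .$$
A unit vector $u$ with $\gamma(u)>0$ is a *KKT direction* if $\sum_i\alpha_ig_i=L\gamma(u)u$ for some $g_i\in\partial q_i(u)$ and some probability vector $\alpha$ supported on $\{i:q_i(u)=\gamma(u)\}$. Equivalently, a positive multiple of $u$ is a KKT point of $\min\frac12\|v\|^2$ subject to $q_i(v)\ge1$ for all $i$.

### 3.3. Standard Facts

Homogeneity gives $\partial q_i(\rho u)=\rho^{L-1}\partial q_i(u)$, and $\langle g_i,u\rangle=Lq_i(u)$ for $g_i\in\partial q_i(u)$ (Lyu & Li, 2020, Theorem B.2). Along an absolutely continuous curve, for almost every $t$, we have $\frac{\mathrm d}{\mathrm dt}q_i(v)=\langle\xi,\dot v\rangle$ for all $\xi\in\partial q_i(v)$ (Davis et al., 2020).

We also use the following facts (van den Dries, 1998; Bochnak et al., 1998).

- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This includes the graph of $(v,x)\mapsto\partial\Phi(v,x)$.
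- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** For a semialgebraic family of maps of one real variable, there is an $M$ with the following property. The domain of each map splits into at most $M$ points and open intervals, and on each interval every coordinate is $C^1$ and monotone.
- **(S4)** A semialgebraic function of one variable grows at most polynomially at infinity and has a convergent Puiseux expansion at $0^+$.

**Notations.** $P_u=I-uu^\top$. We write $f\asymp h$ if $f/h$ is eventually bounded above and below by positive constants. Unnumbered constants $c,C$ in proofs may change from line to line.

## 4. Main Results

Section 4.1 bounds the loss of margin on general networks. Section 4.2 computes it on diagonal networks. Section 4.3 treats conditioners that tend to the identity.

### 4.1. Results for General Networks

**Theorem 2.** *Let $\Phi$ satisfy Assumption 1.I–II and fix $N$. There is $C=C(\Phi,N)$ such that, for every training set of size $N$, every $\kappa\ge1$, every $\kappa$-conditioned flow and every $t_1$ with $\varphi(t_1)\ge2$,*
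$$\gamma(t)\ \ge\ \kappa^{-C}\,e^{-C/\varphi(t_1)}\,\gamma(t_1)\qquad\text{for all }t\ge t_1 .$$
*Under Assumption 1.III we have $\varphi(t)\to\infty$, and hence $\liminf\gamma\ge\kappa^{-C}\limsup\gamma>0$.*

The proof is in Section 5. The exponent can be large, and semialgebraicity cannot simply be dropped.

**Proposition 1.** *Let $N=1$.*

1. *For all large $n$, some homogeneous polynomial model of degree $8$ with $2n+1$ parameters requires $C\ge c\,2^n/n$, where $c>0$ is absolute.*
2. *Some $C^1$ homogeneous model has a diagonal flow with $\beta(t)\to\mathbf 1$ and $\mathcal L\to0$ whose margin does not converge, and which has a limit direction that is not KKT.*

We defer the proof to Appendix D.

### 4.2. Results for Two-layer Diagonal Networks

Here $\Phi(v,x)=\sum_jv_j^2x_j$, the loss is exponential, and $v(0)$ has no zero coordinate. Inputs of the form $(x,-x)$ give the usual signed model. Let $A$ be the matrix with rows $y_ix_i$, and let $\gamma^*=\max_u\gamma(u)$.

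The first result shows that small losses of margin can accumulate.

**Theorem 3.** *Let $n\ge2$, $\kappa>1$ and $\delta>0$. There is a training set with $N=p=n$ such that, from every initialization, some diagonal $\kappa$-conditioned flow has $\mathcal L\to0$ and*
$$\limsup\gamma=\gamma^*,\qquad\liminf\gamma\le(1+\delta)\,\kappa^{-(n-1)}\gamma^* .$$

Thus $C\ge n-1$ for this architecture. A guarantee that does not depend on the size must concern $\limsup\gamma$, and we determine the best one.

**Theorem 4.** *Let $|A_{ij}|\le1$, and consider diagonal $\kappa$-conditioned flows satisfying Assumption 1.III.*

1. *If $\beta(t)$ converges, then $\liminf\gamma\ge\gamma^*/\kappa$.*
2. *In every case, $\limsup\gamma\ge\Gamma(\kappa,\gamma^*)$.*
3. *Let $\kappa>1$, $\gamma^*\in(0,1]$ and $\delta>0$. There are a training set with maximum margin $\gamma^*$ and a flow that converges in direction with*
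$$\lim\gamma\le\Gamma(\kappa,\gamma^*)+\delta .$$
*Its conditioner cycles through finitely many fixed values, in phases of geometrically increasing length. If $\gamma^*\le(\kappa-1)/(2\kappa)$, then two samples, four weights and two values suffice.*

For example, take $\kappa=1.01$ and $\gamma^*=0.004$. Every convergent conditioner attains 99% of the maximum margin. On suitable data, alternating between two conditioners attains an arbitrarily small fraction of it. Theorems 3 and 4 are proved in Appendices A and B.

### 4.3. Results for Conditioners that Tend to the Identity

**Theorem 5.** *Let Assumption 1 hold, and let $I\preceq B(t)\preceq(1+\varepsilon(t))I$ with $\varepsilon:[0,\infty)\to[0,\infty)$ non-increasing.*

1. *If $\varepsilon(t)\to0$, then $\gamma(t)$ has a positive limit, and every limit point of $u(t)$ is a KKT direction.*
2. *The curve $u(t)$, $t\ge t_0$, has finite length, and so converges, if*
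$$\int_2^\infty\frac{\varepsilon(t)}{t\log t}\,\mathrm dt<\infty .\tag{1}$$
3. *For every non-increasing $\varepsilon$ violating (1), there is such a flow on a diagonal network with $p=2$ and $N=1$ for which $u(t)$ does not converge. Its conditioner is diagonal and Lipschitz, and each coordinate decreases to $1$. The predicted label of a fixed test point changes infinitely often.*

So $\varepsilon(t)\asymp(\log\log t)^{-a}$ guarantees convergence exactly when $a>1$. The proof is in Appendix C.

**Remark 1.** The flow in part 3 is an adaptive gradient flow in the sense of Wang et al. (2021, Definition 1). Their Theorem 3, which asserts directional convergence for all such flows on definable networks, therefore needs an additional hypothesis. Its proof uses the much faster convergence of the AdaGrad and RMSProp conditioners, and our example does not affect the conclusion for those algorithms. In the other direction, part 1 removes the integrability hypothesis from their KKT theorem on semialgebraic networks.

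### 4.4. Discussions

First, movement has no extra worst-case cost for linear predictors. In the notation of Lemma 1 below, $\|g\|\ge\gamma^*$ for such models, and Kantorovich's inequality gives
$$\frac{\mathrm d\rho}{\mathrm d\varphi}\le\frac{\|Bg\|}{\langle g,Bg\rangle}\le\frac{\kappa+1}{2\sqrt\kappa\,\gamma^*}.$$
Hence $\liminf\gamma\ge2\sqrt\kappa\,\gamma^*/(\kappa+1)$. The constant conditioner $\operatorname{diag}(1,\kappa)$ already attains this on the single sample $(\sqrt\kappa,1)$.

Second, Theorems 3 and 4 describe different failures. In Theorem 3 a good margin is reached and then lost. In Theorem 4.3 it is never reached. The limit there is a KKT direction but not a local maximizer of the margin, and the switching prevents the flow from escaping it. The KKT conditions alone do not detect this failure.

## 5. Proof of Theorem 2

The proof has three stages. (I) The smoothed margin decreases only at nearly critical directions. (II) The margins of those directions form a small set. (III) Every decline must stay within that set.

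### 5.1. When the Smoothed Margin Can Decrease

The loss is non-increasing, so $\varphi\ge\varphi(t_0)>0$ for $t\ge t_0$. Define
$$\Lambda=\sum_i|\ell'(q_i)|,\qquad\alpha_i=|\ell'(q_i)|/\Lambda,\qquad g_i=\rho^{1-L}\xi_i\in\partial q_i(u),\qquad g=\sum_i\alpha_ig_i .$$
Let $R=\|g-L\tilde\gamma u\|$, so that $\|P_ug\|\le R$. Introduce the clock $\mathrm d\tau=\Lambda\rho^{L-2}\mathrm dt$.

**Lemma 1.** *Under Assumption 1, $\varphi\to\infty$. For almost every $t\ge t_0$ there is $m\in[1,2]$ such that*
$$\varphi\le q_{\min}\le\varphi+\log 2N,\qquad\alpha_i\le2e^{-(q_i-q_{\min})},\tag{2}$$
$$\frac{\mathrm dv}{\mathrm d\tau}=\rho Bg,\qquad\frac{\mathrm d\varphi}{\mathrm d\tau}=m\rho^L\langle g,Bg\rangle,\tag{3}$$
$$\frac{\mathrm d\tilde\gamma}{\mathrm d\tau}\ge R\,\bigl(R-\|B-I\|\,L\tilde\gamma\bigr).\tag{4}$$

*Proof.* For $x\ge0$, both $\ell(x)$ and $|\ell'(x)|$ lie in $[e^{-x}/2,e^{-x}]$. Together with $\ell(q_{\min})\le\mathcal L\le N\ell(q_{\min})$, this gives (2).

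The chain rule gives (3) with $m=\Lambda/|\ell'(\varphi)|$. For the exponential loss, $m=1$. For the logistic loss, $|\ell'|=1-e^{-\ell}$ is a subadditive function of $\ell$, so $|\ell'(\varphi)|\le\Lambda\le\mathcal L\le2|\ell'(\varphi)|$.

Put $d=g-L\tilde\gamma u$. Since $\langle g,u\rangle\ge L\gamma\ge L\tilde\gamma$, we have $\langle d,u\rangle\ge0$. By (3),
$$\frac{\mathrm d\tilde\gamma}{\mathrm d\tau}\ge\langle Bg,d\rangle=\langle Bd,d\rangle+L\tilde\gamma\langle u,d\rangle+L\tilde\gamma\langle(B-I)u,d\rangle,$$
which proves (4).

Finally, $\|\dot v\|^2\le-\kappa\dot{\mathcal L}$, so $\rho^2=O(t)$ by Cauchy–Schwarz. If $\varphi$ were bounded, then $\dot\varphi\ge\Lambda L^2\varphi^2/\rho^2\ge c/t$ for large $t$, a contradiction. ∎

### 5.2. Nearly Critical Values of the Margin

For a unit vector $u$ with $\gamma(u)>0$, put $z_i(u)=q_i(u)/\gamma(u)-1\ge0$. Call $u$ *$(K,\eta)$-critical* if some probability vector $\alpha$ and some $g_i\in\partial q_i(u)$ satisfy
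$$\Bigl\|P_u\sum_i\alpha_ig_i\Bigr\|\le KL\gamma(u),\qquad\alpha_iz_i^2\le\eta^2\quad\text{for all }i .$$
Let $V(K,\eta)\subset(0,\infty)$ be the set of margins of such vectors.

**Lemma 2.** *There are $M$ and $C_1$, depending only on $\Phi$ and $N$, with the following property. For all data, all $K\ge0$ and all $\eta\in(0,1]$, the set $\log V(K,\eta)$ is a union of at most $M$ points and intervals, each of length at most $C_1(\log(1+K)+\eta)$.*

*Proof.* By (S1) and (S2), choose for each value in $V(K,\eta)$ a $(K,\eta)$-critical vector $u$ with that margin. The choice is semialgebraic jointly in the value, the data, $K$ and $\eta$. By (S3), $V(K,\eta)$ splits into at most $M$ points and intervals, on each of which all $u_j$ and $z_i$ are $C^1$ and monotone.

Parametrize one interval by $y=\log\gamma$, so that $q_i(u)=e^y(1+z_i)$. For almost every $y$, the chain rule gives $\langle g_i,u'\rangle=e^y(1+z_i+z_i')$. Average with the weights $\alpha_i$ and use $u'\perp u$ to get
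$$1\le KL\|u'\|+\sum_i\min\{1,\eta^2/z_i^2\}\,|z_i'| .$$
Each $u_j$ is monotone with values in $[-1,1]$. Each $z_i$ is monotone, and $\int_0^\infty\min\{1,\eta^2/z^2\}\,\mathrm dz=2\eta$. Integrating in $y$ bounds the length of the interval by
$$2pLK+2N\eta .\tag{5}$$
This proves the lemma for $K\le1$.

For $K\ge1$, let $F(K)$ be the supremum of $b/a$ over all data and all intervals $[a,b]\subset V(K,1)$, with $F(K)=1$ if there are none. It is finite by (5), non-decreasing, and semialgebraic by (S1). By (S4), $F(K)\le(1+K)^{C_1}$ for a suitable $C_1$. Since $V(K,\eta)\subset V(K,1)$, the lemma follows. ∎

### 5.3. Bounding the Decline

Take $K=\kappa-1$ and $\eta=2/\varphi(t_1)$. For $t\ge t_1$, (2) and the bound $2x^2e^{-x}\le4$ give
$$\alpha_iz_i^2\le\eta^2,\qquad0\le\log\gamma-\log\tilde\gamma\le\eta\log2N .$$
By (4), at almost every time when $\tilde\gamma$ has negative derivative, we have $\|P_ug\|\le R\le KL\gamma$. At such a time $u$ is $(K,\eta)$-critical, so $\log\tilde\gamma$ lies in
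$$E=\log V(K,\eta)+[-\eta\log2N,\,0].$$
By Lemma 2, $E$ is a finite union of intervals of total length at most $C(\log\kappa+\eta)$.

The function $\log\tilde\gamma$ is locally absolutely continuous. It therefore cannot cross, downwards, an open interval disjoint from $E$. Hence
$$\log\tilde\gamma(t_1)-\log\tilde\gamma(t)\le C(\log\kappa+\eta).$$
Replacing $\tilde\gamma$ by $\gamma$ costs at most $\eta\log2N$, which proves the inequality in Theorem 2. For the last assertion, Lemma 1 gives $\varphi\to\infty$, and we let $t_1\to\infty$ along times where $\gamma$ approaches its upper limit. ∎

## 6. Conclusion

On a fixed semialgebraic architecture with a fixed sample size, the condition number alone limits how far the margin can fall. A moving conditioner can still cost far more than any convergent one, and we computed the exact worst case on two-layer diagonal networks. We also found the exact rate at which its fluctuations must vanish to guarantee a limiting direction.

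Our results concern continuous time. The unfavorable schedules are designed for their data, and we do not claim that standard optimizers generate them. The exponent in Theorem 2 is not explicit, and its order of growth for fully connected ReLU networks remains open.

## Appendix A. Proof of Theorem 3

For a diagonal network, put $\theta_j=v_j^2$, $S=\sum_j\theta_j$ and $c=A^\top\alpha$. Then $q=A\theta$ and $\gamma=q_{\min}/S$. In the clock $\mathrm ds=4\mathcal L\,\mathrm dt$, the flow is
$$\frac{\mathrm d\log\theta_j}{\mathrm ds}=\beta_jc_j,\qquad\frac{\mathrm d\varphi}{\mathrm ds}=\sum_j\beta_j\theta_jc_j^2 .\tag{6}$$
Since $\mathcal L$ is bounded, a flow defined for all $s\ge0$ is defined for all $t\ge0$.

**The data.** Choose $\lambda,\mu>1$ with $\lambda\mu<\kappa$. Put $a_k=\mu^{1-k}$ and
$$A_{ik}=a_i\quad(k\ge i),\qquad A_{ik}=\lambda a_k\quad(k<i).$$
The first row consists of ones and the first column is at least $1$, so $\gamma^*=1$. Each row is non-increasing, so $\lambda\ge c_1\ge\dots\ge c_n\ge a_n$, and also $c_1\ge1$. Under any conditioner every $\theta_k$ grows at least like $e^{a_ns}$, so $\mathcal L\to0$.

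Fix $\omega\in(0,1)$ with $\omega/(1-\omega)\le(\lambda-1)/2$. Let $(P_i)$ be the property that $\theta_k\le\omega^{k-i}\theta_i$ for all $k>i$. Under $(P_i)$, every $i'>i$ satisfies
$$q_{i'}-q_i\ge a_i\Bigl((\lambda-1)\theta_i-\sum_{k>i}\theta_k\Bigr)\ge\tfrac12a_n(\lambda-1)\theta_i .$$
So $\alpha$ gives the samples after $i$ total weight $o(1)$ as $s\to\infty$. On rows $1,\dots,i$, the columns $i,\dots,n$ agree, and column $i-1$ is at most $\lambda\mu$ times as large. Therefore
$$(P_i)\ \Longrightarrow\ c_i=c_n+o(1)\quad\text{and, if }i\ge2,\quad c_{i-1}\le\lambda\mu\,c_n+o(1).\tag{7}$$

The schedule repeats the following three steps in rounds $m=1,2,\dots$

**Recovery.** Use $\beta_1=\kappa$, and $\beta_k=1$ for $k>1$. Each $\log(\theta_1/\theta_k)$ increases at rate at least $\kappa-1$. Continue until $(P_1)$ holds and $\gamma\ge1-1/m$. In the first round, also continue until $s$ is so large that $(P_1)$ implies $c_1/c_n\le\sqrt\kappa$ from then on.

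**Preparation.** Use $\beta_1=1$. For each $k>1$, use $\beta_k=\kappa$ until $\theta_k=\omega^{k-1}\theta_1$, and then hold this ratio with $\beta_k=c_1/c_k\in[1,\kappa]$. Property $(P_1)$ persists. The step ends in finite time because $\kappa c_k-c_1\ge\sqrt\kappa-1$.

**Descent.** Run stages $k=1,\dots,n-1$ of fixed durations $T_k$. In stage $k$, use $\beta_j=1$ for $j\le k$ and $\beta_j=\kappa$ for $j>k$.

For $j>k$, the ratio $\theta_{j+1}/\theta_j$ does not increase during stages $1,\dots,k$. So $(P_{k+1})$ holds in stage $k$. By (7), the derivative of $\log(\theta_k/\theta_n)$ is

- $o(1)$ in the stages before $k$;
- at most $-(\kappa-\lambda\mu)a_n+o(1)$ in stage $k$;
- at most $\lambda$ in the later stages.

Given $H>0$, choose $T_{n-1},\dots,T_1$ in this order so that
$$(\kappa-\lambda\mu)a_nT_k\ge H+n\log(1/\omega)+\lambda\sum_{j>k}T_j .$$
At the end of the descent, $\theta_k/\theta_n\le e^{-H+o(1)}$ for all $k<n$. Hence $\gamma\le q_n/S\le\mu^{1-n}+\lambda ne^{-H+o(1)}$. Taking $\mu$ close to $\kappa$ and $H$ large proves the theorem. ∎

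## Appendix B. Proof of Theorem 4

We use (6) and put $\psi(x)=\min\{x,\kappa x\}$.

### B.1. Arbitrary Conditioners

We prove part 2 under the more general bound $|A_{ij}|\le H$. Let $\theta^*$ be a probability vector with $A\theta^*\ge\gamma^*\mathbf 1$, so that $\langle\theta^*,c\rangle\ge\gamma^*$. By concavity, $2\psi(x)\ge(\kappa+1)x-(\kappa-1)H$ on $[-H,H]$. The multiplicative-weights potential (Freund & Schapire, 1999) therefore satisfies
$$\frac{\mathrm d}{\mathrm ds}\sum_j\theta_j^*\log\theta_j\ge\sum_j\theta_j^*\psi(c_j)\ge r_0:=\frac{(\kappa+1)\gamma^*-(\kappa-1)H}{2}.$$
Thus $\log S\ge r_0s-O(1)$. On the other hand, after separation,
$$\frac{\mathrm d}{\mathrm ds}\log\frac{S^2}{\varphi}=\sum_j\frac{\theta_j}{S}\,\beta_j\Bigl(2c_j-\frac{c_j^2}{\tilde\gamma}\Bigr)\le\kappa\tilde\gamma .$$
Since $\varphi\le HS$, these bounds give $\kappa\int^s\tilde\gamma\ge r_0s-O(1)$. Moreover $s\to\infty$, because $S\to\infty$ by Lemma 1 and $\mathrm d\log S/\mathrm ds\le\kappa H$. Hence
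$$\limsup\gamma\ge r_0/\kappa .\tag{8}$$
Since $\gamma>0$, taking $H=1$ proves part 2.

### B.2. Convergent Conditioners

Suppose $\beta(t)\to\beta^\infty$. Then $\hat v=(\beta^\infty)^{-1/2}\odot v$ follows a diagonal flow for the data $A_{ij}\beta_j^\infty$, with conditioner $\beta/\beta^\infty\to\mathbf 1$. Since $\|\hat v\|\le\|v\|$, the maximum margin of these data is at least $\gamma^*$.

Start this flow at later and later times, so that its condition number is arbitrarily close to $1$. Theorem 2 shows that its margin converges, and (8) shows that the limit is its maximum margin. Part 1 follows from $\|v\|^2\le\kappa\|\hat v\|^2$.

### B.3. The Ratchet

Let $N\ge2$, and let $\zeta\in[-1,1]^N$ have mean $\gamma^*$, with indices taken modulo $N$. Put $r=\frac1N\sum_i\psi(\zeta_i)\le\gamma^*$, and fix $b$ with
$$\max\{r,0\}/\kappa<b<\gamma^* .$$
We construct a flow that converges in direction with limiting margin at most $b$.

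This suffices for part 3. Choosing all entries of $\zeta$ but one in $\{\pm1\}$ gives $r\le r_0+(\kappa-1)/(2N)$, with $H=1$, and we take $N$ large. If $\gamma^*\le(\kappa-1)/(2\kappa)$, then $\zeta=(1,2\gamma^*-1)$ already gives $r\le0$.

We choose $\epsilon$ small, then $T$ large, then $M$ large. In this subsection $O(\cdot)$ hides only absolute constants.

**The data.** There are $N$ *strong* features and $N$ *weak* features:
$$A_{ij}=\zeta_{i-j},\qquad A_{i,N+j}=b\,(1-\epsilon\,\mathbb 1\{i=j\}),\qquad 1\le i,j\le N .$$
Every column has mean at most $\gamma^*$, and the uniform mixture of strong features has margin $\gamma^*$. So the maximum margin is $\gamma^*$.

**The schedule.** Let $\pi^m=(1-\epsilon)e_m+\frac\epsilon N\mathbf 1$, where $e_m$ is a standard basis vector and $m$ is taken modulo $N$. In phase $m$, use
$$\beta_j=\begin{cases}\kappa,&\zeta_{m-j}<0,\\1,&\zeta_{m-j}\ge0,\end{cases}\qquad\beta_{N+j}=\frac{\kappa(1-\epsilon)}{1-\epsilon\pi^m_j}.$$
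These values lie in $[1,\kappa]$ once $\kappa(1-\epsilon)\ge1$. Start from $\theta_j=1$ and $\theta_{N+j}=M$, so that $\alpha(0)$ is uniform. With $t_*=e^{\varphi(0)}/\varphi(0)$, phase $m\ge0$ is the interval on which $e^{mT}\le1+t/t_*<e^{(m+1)T}$.

Let $U$ and $W$ be the sums of the strong and the weak $\theta_j$, and put
$$\omega=U/W+\max_j|N\theta_{N+j}/W-1| .$$
Then $W$ is increasing and $\omega(0)=1/M$. We work on the maximal initial interval where $\omega\le\omega_0$. The constant $\omega_0\le\epsilon b^2$ is fixed in Step 2, independently of $T$ and $M$.

**Step 1: each phase raises $\varphi$ by about $T$.** For large $M$, (2) and (6) give
$$Q:=\frac{\mathrm d\varphi}{\mathrm ds}=(1+O(\epsilon))\,\kappa b^2W,\qquad\varphi=(1+O(\epsilon))\,bW .$$
Hence
$$\frac{\mathrm d}{\mathrm dt}\frac{e^\varphi}{\varphi}=4\Bigl(1-\frac1\varphi\Bigr)\frac Q\varphi=(1+O(\epsilon))\,4\kappa b .$$
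So $\varphi-\log\varphi-\log(t+t_*)$ is bounded independently of $T$ and $M$. For large $T$ and $M$, a full phase raises $\varphi$ by $(1+O(\epsilon))T$, and part of a phase raises it by at most $(1+O(\epsilon))T$.

**Step 2: $\alpha$ follows $\pi^m$.** The relative entropy $D_m=\sum_i\pi_i^m\log(\pi_i^m/\alpha_i)$ equals $\langle\pi^m,q\rangle-\varphi$ up to a constant. Thus $\mathrm dD_m/\mathrm ds=\langle\pi^m-\alpha,\mathrm dq/\mathrm ds\rangle$. In phase $m$,
$$\frac{\mathrm dq_i}{\mathrm ds}=b\frac{\mathrm dW}{\mathrm ds}-\epsilon b\,\theta_{N+i}\Bigl(\kappa b(1-\epsilon)+\epsilon b\,\beta_{N+i}(\pi_i^m-\alpha_i)\Bigr)+O(\kappa U).$$
The entries of $\pi^m-\alpha$ sum to zero, so
$$\frac{\mathrm dD_m}{\mathrm ds}\le W\Bigl(-\frac{\epsilon^2b^2}{N}\|\pi^m-\alpha\|^2+O(\kappa\omega)\Bigr).$$
On $\{D_m\ge\epsilon^2/2\}$, the distance $\|\pi^m-\alpha\|$ is bounded away from zero. Fix $\omega_0$ so small that $\mathrm dD_m/\mathrm d\varphi$ is at most a negative constant there.

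Let $\mathcal K$ be the union of the uniform vector and the $N$ sets $\{D_m\le\epsilon^2/2\}$. It is a compact subset of the open simplex, so every $D_m$ is bounded on it. In a phase that starts in $\mathcal K$, the value $D_m$ stays bounded. It is at most $\epsilon^2/2$ from the time when $\varphi$ has risen by some constant $T_0$ until the phase ends. Take $T\ge T_0/\epsilon$. By induction, every phase starts in $\mathcal K$.

We draw two conclusions. First, $|\log(\alpha_i/\alpha_k)|\le C_0$ throughout, where $C_0$ is independent of $T$ and $M$. Second, by Pinsker's inequality, $\|\alpha-e_m\|_1\le3\epsilon$ in phase $m$, outside a $\varphi$-interval of length at most $\epsilon T$.

**Step 3: the strong features lose.** Consider a cycle of $N$ consecutive phases, and let $W_0$ be the value of $W$ at its start. Since $\mathrm dW/\mathrm d\varphi\le2/b$, we have $W=(1+O(\epsilon))W_0$ throughout the cycle when $M$ is large. Also $\mathrm d\log W/\mathrm ds\ge\kappa b(1-\epsilon)^2$.

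For a strong feature $j$, we always have $|\beta_jc_j|\le\kappa$. Outside the exceptional interval of phase $m$, Step 2 gives $\beta_jc_j\le\psi(\zeta_{m-j})+3\kappa\epsilon$. Integrating with $\mathrm ds=\mathrm d\varphi/Q$, the change of $\log(\theta_j/W)$ over the cycle is at most
$$\frac{NT}{\kappa b^2W_0}\bigl(r-\kappa b+O(\kappa\epsilon)\bigr).\tag{9}$$
Because $r<\kappa b$, we may choose $\epsilon$ at the outset so that the bracket is at most $(r-\kappa b)/2<0$.

Within a cycle, $\log(\theta_j/W)$ rises by $O(NT/(b^2W_0))$, which is at most $\log2$ for large $M$. Hence $U/W\le2/M$ throughout. The bound on $\log(\alpha_i/\alpha_k)$ gives $\epsilon b\,|\theta_{N+i}-\theta_{N+k}|\le C_0+2U$. It follows that
$$\omega\le C_2(1+U)/W\le3C_2/M,$$
with $C_2$ independent of $M$. For large $M$ this is less than $\omega_0$, so the estimates hold for all time.

Finally, $W_0$ tends to infinity and grows at most linearly in the number of cycles. Thus $\sum1/W_0=\infty$, and (9) gives $U/W\to0$. So $\omega\to0$, and $\theta/S$ converges to the uniform mixture of weak features. The coordinates of $v$ keep their signs, so $u$ converges. Its limiting margin is $b(1-\epsilon/N)$. ∎

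## Appendix C. Proof of Theorem 5

By Theorem 2 and Lemma 1, $\tilde\gamma\asymp1$ and $\|g\|\asymp1$. Then (3) gives $\mathrm d\varphi/\mathrm d\tau\asymp\varphi$ and $\dot\varphi\asymp e^{-\varphi}\varphi^{2-2/L}$. Integrating the latter yields $t\asymp e^\varphi\varphi^{2/L-2}$, so $\varphi\asymp\log t$ and $\dot\varphi\asymp1/t$. Therefore
$$\frac{\mathrm d\tau}{\mathrm dt}\asymp\frac1{t\log t},\qquad\rho^{-L}\le Ce^{-c\tau}.\tag{10}$$
We regard $\varepsilon$ as a function of $\tau$, so that (1) says $\int^\infty\varepsilon\,\mathrm d\tau<\infty$. By (3) and (4),
$$\frac{\mathrm d\tilde\gamma}{\mathrm d\tau}\ge\frac{R^2}2-C\varepsilon^2,\qquad\Bigl\|\frac{\mathrm du}{\mathrm d\tau}\Bigr\|=\|P_uBg\|\le R+C\varepsilon .\tag{11}$$

### C.1. Convergence to KKT Directions

Apply Theorem 2 from later and later starting times. Since $\varepsilon\to0$, both $\gamma$ and $\tilde\gamma$ converge to some $\gamma_\infty>0$. By (11), the integral $\int_\tau^{\tau+1}R^2$ and the length of $u$ on $[\tau,\tau+1]$ tend to zero.

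So every limit point $\bar u$ is approached along times at which $R\to0$. Pass to a subsequence along which $\alpha$ and all $g_i$ converge. The limits of the $g_i$ lie in $\partial q_i(\bar u)$. By (2), the limit of $\alpha$ is supported on the minimizers of $q_i(\bar u)$. Finally, $R\to0$ gives $\sum_i\alpha_ig_i=L\gamma_\infty\bar u$ in the limit. This proves part 1.

### C.2. Finite Length

**Lemma 3.** *Fix the data and $\gamma_\infty$. There are $a\in(0,1]$ and $C,x_0>0$ with the following property. Let $u$ be a unit vector with $|\gamma(u)-\gamma_\infty|\le x_0$, let $\alpha$ be a probability vector, and let $g=\sum_i\alpha_ig_i$ with $g_i\in\partial q_i(u)$. Then*
$$|\gamma(u)-\gamma_\infty|\le C\|P_ug\|^{1+a}+\Delta^{1/2},\qquad\Delta:=\sum_i\alpha_i\bigl(q_i(u)-\gamma(u)\bigr).$$

*Proof.* For $x>0$, consider the compact set of tuples $(u,\alpha,g_1,\dots,g_N)$ with $|\gamma(u)-\gamma_\infty|=x$ and $\Delta\le x^2$. Tuples outside these sets satisfy the claim trivially. If the sets are empty for all small $x$, we are done.

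Otherwise they are nonempty for all small $x$. Let $h(x)$ be the minimum of $\|P_ug\|$ on the set, and select a minimizer semialgebraically in $x$. Put $w_i=q_i(u)-\gamma(u)\ge0$. The chain rule gives, for almost every small $x$,
$$1\le h(x)\|u'(x)\|+\sum_i\alpha_i|w_i'(x)| .$$
Puiseux expansions give $|w_i'|\le Cw_i/x$, so the sum is at most $C\Delta/x\le Cx$. Since $u$ is bounded, they also give $\|u'\|\le Cx^{\nu-1}$ for some $\nu\in(0,\frac12]$. The semialgebraic function $h$ is continuous near $0^+$, so $h(x)\ge cx^{1-\nu}$ for all small $x$. Take $1+a=1/(1-\nu)$. ∎

Assume (1). Then $\varepsilon\to0$, so part 1 applies. Along the flow, (2) bounds both $\Delta$ and $\gamma-\tilde\gamma$ by $C\rho^{-L}$. Combining Lemma 3 with (10) and (11), for almost every large $\tau$,
$$Y(\tau):=\int_\tau^\infty R^2\le CR(\tau)^{1+a}+Ce^{-c\tau}+C\int_\tau^\infty\varepsilon^2 .\tag{12}$$

Put $Z_k=(2^kY(2^k))^{1/2}$ and $\varepsilon_k=\varepsilon|_{\tau=2^k}$. A set of $\tau\in[2^k,2^{k+1}]$ of positive measure has $R(\tau)\le2^{-k}Z_k$. Apply (12) at such a $\tau$, multiply by $2^{k+1}$, and take square roots. Using $Z^{(1+a)/2}\le1+Z$ and the monotonicity of $\varepsilon$, we obtain
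$$Z_{k+1}\le C2^{-ak/2}(1+Z_k)+C\sum_{j\ge k}2^{(k-j)/2}\,2^j\varepsilon_j .$$
The last term is summable in $k$, because $\sum_j2^j\varepsilon_j<\infty$ by (1). The coefficient of $Z_k$ is eventually below $\frac12$, so $\sum_kZ_k<\infty$.

By Cauchy–Schwarz, $\int_{2^k}^{2^{k+1}}R\le Z_k$. Hence $R$ is integrable, and (11) proves part 2.

### C.3. Sharpness

Take $\Phi(v,x)=v_1^2x_1+v_2^2x_2$, the single sample $x=(1,1)$ with label $1$, and $v(0)=(1,1)$. By (3),
$$\frac{\mathrm d}{\mathrm d\tau}\log\frac{v_1}{v_2}=2(\beta_1-\beta_2).$$
In the original time, let $\bar\varepsilon(t)=\int_t^{t+1}\min\{\varepsilon,1\}$. This function is Lipschitz, non-increasing and at most $\varepsilon(t)$, and it also violates (1). Put $\beta_j=1+w_j(t)\bar\varepsilon(t)$, starting from $w=(1,\frac12)$.

In round $k$, hold $w$ fixed until the coordinate of $v$ with the larger $w_j$ is at least $k+1$ times the other. This takes finite time. Otherwise, (10) applied to the resulting flow would give $\int\bar\varepsilon\,\mathrm d\tau=\infty$, and the ratio would diverge. Then reduce the larger $w_j$ linearly to a quarter of its value over one unit of time, which exchanges the roles of the coordinates.

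Each $\beta_j$ is Lipschitz and decreases to $1$, so $\mathrm d\log\beta_j/\mathrm dt$ is integrable. Both $(1,0)$ and $(0,1)$ are limit points of $u$. The prediction at $x=(1,-1)$ therefore changes sign infinitely often. ∎

## Appendix D. Proof of Proposition 1

Both examples prescribe a path and solve for the conditioner. Suppose $q(v)=\rho^Le^{Lf(u)}$, with $f$ of class $C^1$, near a piecewise $C^1$ path $u(\sigma)$ that stays in a compact part of the open positive orthant of the sphere. Write $\operatorname{grad}$ for the gradient on the sphere. Then $\nabla q$ is a positive multiple of $u+\operatorname{grad}f$. Hence $v=e^\sigma u(\sigma)$ is a diagonal flow with
$$\beta_j=\frac{u_j+u_j'}{u_j+(\operatorname{grad}f)_j},\qquad\frac{\mathrm d\sigma}{\mathrm dt}=\frac{L\,q\,|\ell'(q)|}{\rho^2},\tag{13}$$
provided the numerators and denominators are bounded above and below by positive constants. This flow exists for all $t\ge0$, and $\mathcal L\to0$.

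### D.1. An Exponential Exponent

We use a complex variant of Nesterov's Chebyshev–Rosenbrock valley (see Gürbüzbalaban & Overton, 2012). Let $p=2n+1$. Put $X_j=4pu_j^2-2$ for $j\le2n$, and $z_k=X_{2k-1}+\mathrm iX_{2k}$. Define
$$E(z)=\bigl(|z_1|^2-1,\ z_2-z_1^2,\ \dots,\ z_n-z_{n-1}^2\bigr),\qquad F=2+\operatorname{Re}z_1-M\|E(z)\|^2 .$$
Then $q(v)=\rho^8F(v/\rho)$ is a homogeneous polynomial of degree $8$.

The zero set of $E$ is the closed curve $z_k=\exp(\mathrm i2^{k-1}\vartheta)$. Its speed is at least $2^{n-1}$, and the real Jacobian $J$ of $E$ is surjective along it. On this curve we can therefore write $\nabla\operatorname{Re}z_1=w+J^\top\mu$, where $w$ is tangent, $\|w\|\le2^{1-n}$, and $\mu$ is smooth in $\vartheta$.

Displace the curve by $J^\top(JJ^\top)^{-1}\mu/(2M)$. As $M\to\infty$ with $n$ fixed, on the displaced curve
$$E=\frac{\mu}{2M}+O(M^{-2}),\qquad\nabla_zF=w+O(M^{-1}),\qquad F=2+\cos\vartheta+O(M^{-1}).$$
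For large $M$, its lift to the positive orthant has all $u_j\ge1/(3\sqrt p)$, and the derivative of $u\mapsto X$ has norm at most $8\sqrt p$ there. So $f=\frac18\log F$ satisfies $\|\operatorname{grad}f\|=O(\sqrt p\,2^{-n})$.

Traverse the lifted curve periodically and slowly. By (13), $\beta_j=1+O(n2^{-n})$, while $\limsup\gamma\ge2\liminf\gamma$. Theorem 2 then forces $C\ge c\,2^n/n$.

### D.2. A Model that Is Not Semialgebraic

Whitney (1935) constructed a $C^1$ function on the plane that is nonconstant on an arc of critical points. Such functions are a known source of recurrence in perturbed gradient systems (see Hurley, 1995). Using a chart and a cutoff, take a $C^1$ function $w$ on the two-sphere whose gradient vanishes on an arc $\mathcal A$ in the open positive orthant. We may assume that $\mathcal A$ has endpoints $a,a'$ with $w(a)=0$ and $w(a')=1$.

Write points of the three-sphere as $u=(\omega\cos\vartheta,\sin\vartheta)$. Let $h$ be smooth and compactly supported in $(0,\pi/2)$, with $h'>0$ on an interval $(\vartheta_0,\vartheta_1)$ and $h'=0$ at its endpoints. For a small $c>0$, put
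$$f(u)=c\,(1-2w(\omega))\,h(\vartheta),\qquad q(v)=\rho^2e^{2f(u)} .$$
One ascending gradient orbit of $f$ runs from $(a,\vartheta_0)$ to $(a,\vartheta_1)$, and another runs from $(a',\vartheta_1)$ to $(a',\vartheta_0)$. The critical arcs $\mathcal A\times\{\vartheta_1\}$ and $\mathcal A\times\{\vartheta_0\}$ close them into a loop.

On lap $k$, follow the two orbits except within distance $1/k$ of their endpoints. Join them by piecewise smooth paths of speed $1/k$ within distance $2/k$ of the critical arcs. Starting from a large $k$, this defines a path with $u'-\operatorname{grad}f\to0$, so (13) gives $\beta\to\mathbf 1$.

The margin $e^{2f}$ does not converge. Every interior point of the two orbits is a limit direction with $\operatorname{grad}f\ne0$, and is therefore not KKT. ∎
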